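# A sampled smoothing algorithm for finite min–max–min problems with a conditionally optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Steepest descent on the log-sum-exp smoothing of a max–min function can stop at a point that has a descent direction. We sample the smoothing weights instead of averaging with them. For continuously differentiable data with bounded gradients, all limit points of a bounded sequence of iterates are then almost surely directionally stationary. If the gradients are Lipschitz, the objective is bounded below and $r$ is small enough, the method finds with high probability a point whose value cannot be lowered by $\tau r$ within distance $r$. The work is $M_J^{\rho^2/\tau^2}$ times a polynomial, where $M_J$ is the number of functions in an inner minimum and $\rho$ is the radius of a ball containing their gradients. Under the Strong Exponential Time Hypothesis, the exponent cannot be reduced by any constant factor.

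## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{i\in I}\Phi_i(x),\qquad \Phi_i(x)=\min_{j\in J}f_{i,j}(x), \tag{1}$$

where $M_I=|I|$ and $M_J=|J|$ are finite, and each $f_{i,j}$ is continuously differentiable with $\|\nabla f_{i,j}\|\le G$. The functions with a common index $i$ form a *row*.

Building on Polak and Royset [2], Tsoukalas, Parpas and Rustem [1] smooth both operators in (1) and apply steepest descent. Their main result [1, Proposition 3.3] asserts that bounded iterates converge to a point with

$$0\in\operatorname{conv}\{\nabla f_{i,j}(x): f_{i,j}(x)=\Phi_i(x)=\Phi(x)\}. \tag{2}$$

The argument there treats limit points and gives no bound on the work. Moreover, (2) does not imply optimality even when $\Phi$ is convex (Sect. 5).

We aim at stronger conditions. A point $x$ is *$\tau$-d-stationary* if $\Phi'(x;d)\ge-\tau\|d\|$ for all $d$, and *d-stationary* if this holds with $\tau=0$. It is an *$(r,\tau)$-minimizer* if

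$$\Phi(y)>\Phi(x)-\tau r\quad\text{whenever }\|y-x\|\le r.$$

Every $(r,\tau)$-minimizer lies within distance $r$ of a $\tau$-d-stationary point (Lemma 3.1).

The cost of these conditions is governed by the spread of the gradients inside a row. We assume that at each $x$ we have vectors $c_i$ with

$$\|c_i\|\le G,\qquad \|\nabla f_{i,j}(x)-c_i\|\le\rho\quad\text{for all } i,j, \tag{3}$$

where $0<\rho\le G$. This is no restriction, since $c_i=0$ and $\rho=G$ always qualify, but $\rho$ can be much smaller than $G$.

Suppose that the gradients are $L$-Lipschitz, $\Phi$ is bounded below and $6Lr(1+\rho^2/\tau^2)\le\tau$. Our main result is that an $(r,\tau)$-minimizer can then be found with high probability in $M_J^{\rho^2/\tau^2}$ times polynomially many operations. The dimension, the number of rows and $G/\tau$ enter only polynomially. Under the Strong Exponential Time Hypothesis the exponent is optimal, including its leading constant.

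Limit points can be made d-stationary by known methods. These enumerate or sample nearly active pieces [3], minimize piecewise linear models [4,5], or add a random line search [6]. Convergence of whole sequences for difference-of-convex programs is studied in [7], and an $O(\tau^{-2})$ iteration bound for a related class is proved in [5]. For (1), however, enumeration means up to $M_J^{M_I}$ convex subproblems in one iteration. Testing stationarity of piecewise affine max–min functions is intractable in general [8], and the tests in [9] are polynomial only in fixed dimension. For general Lipschitz functions, getting near an approximately stationary point takes a number of queries exponential in $n$ [10]. We know of no earlier bound for (1) whose exponent is free of $n$, $M_I$ and $G$, and of no matching lower bound.

Several ideas are borrowed. Progress is measured by the distance to an unknown target, as for the perceptron [11]. Guessing the inner index at each step comes from the $k$-center algorithm of Bădoiu, Har-Peled and Indyk [12]. Combined directly, these two ideas give the exponent $G^2/\tau^2$. Our use of the Kurdyka–Łojasiewicz inequality follows a familiar pattern; see [13], and [14] for smoothing methods.

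In Sect. 2 we introduce the sampled step and prove the inequality on which the method rests. In Sect. 3 we give the algorithm and establish its complexity and convergence. Section 4 contains the lower bounds and Sect. 5 an example.

## 2 Sampled smoothing of max–min functions

Fix $x$ and $r>0$. Let $B=\{y:\|y\|\le r\}$, let $P$ be the projection onto $B$, and set

$$a_{i,j}=\nabla f_{i,j}(x),\qquad \ell_{i,j}(y)=f_{i,j}(x)+\langle a_{i,j},y\rangle,\qquad m(y)=\max_i\min_j\ell_{i,j}(y).$$

For $\epsilon_I,\epsilon_J>0$ define

$$S_i(y)=-\frac1{\epsilon_J}\ln\sum_j e^{-\epsilon_J\ell_{i,j}(y)},\qquad S(y)=\frac1{\epsilon_I}\ln\sum_i e^{\epsilon_IS_i(y)}.$$

This is the smoothing of [1, Proposition 2.1], applied to $m$, with the sign of $\epsilon_J$ reversed. Its gradient is $\nabla S=\sum_{i,j}p_iq_{i,j}a_{i,j}$, where

$$p_i=e^{\epsilon_I(S_i-S)},\qquad q_{i,j}=e^{-\epsilon_J(\ell_{i,j}-S_i)},\qquad \sum_ip_i=\sum_jq_{i,j}=1.$$

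The entropy of $p$ is at most $\ln M_I$, and $S\ge\max_iS_i\ge m-\ln M_J/\epsilon_J$. Hence

$$\sum_ip_iS_i=S+\frac1{\epsilon_I}\sum_ip_i\ln p_i\ \ge\ m-\frac{\ln M_I}{\epsilon_I}-\frac{\ln M_J}{\epsilon_J}. \tag{4}$$

Take step sizes $\eta,\eta_0>0$ and put $\beta=\eta_0/(\eta+\eta_0)$. The *sampled step* from $y\in B$ draws $(i,j)$ with probability $p_i(y)q_{i,j}(y)$ and then, independently, sets

$$y^+=\begin{cases}P(y-\eta_0c_i)&\text{with probability }1-\beta,\\ P(y-\eta(a_{i,j}-c_i))&\text{with probability }\beta.\end{cases} \tag{5}$$

We call these a *row move* and an *entry move*. Since $(1-\beta)\eta_0=\beta\eta$, the mean displacement before projection is $-\beta\eta\nabla S(y)$. On average, therefore, (5) is a steepest descent step for the smoothed function. Proposition 2.1 shows that its fluctuations are sensitive to every point of sufficiently lower value, even where $\nabla S(y)=0$.

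**Proposition 2.1** *Let $z\in B$, $V(y)=\exp(-\epsilon_J\|y-z\|^2/(2\eta))$ and*

$$\kappa=\frac{\ln M_I}{\epsilon_I}+\frac{\ln M_J}{\epsilon_J}+\frac{\eta\rho^2}{2}+\frac{\eta_0G^2}{2}.$$

*Then, for every $y\in B$,*

$$\mathbb E\,V(y^+)\ge V(y)\exp\big(\beta\epsilon_J[m(y)-m(z)-\kappa]\big).$$

*Proof* Since $P$ is nonexpansive and $Pz=z$, every vector $v$ satisfies

$$\|P(y-v)-z\|^2\le\|y-z\|^2-2\langle v,y-z\rangle+\|v\|^2. \tag{6}$$

Fix $i$. For the row move, (3) and (6) give $V(y^+)\ge V(y)e^{U_i}$, where

$$U_i=\frac{\epsilon_J\eta_0}{\eta}\Big(\langle c_i,y-z\rangle-\frac{\eta_0G^2}2\Big).$$

For the entry move, let $j^*$ minimize $\ell_{i,j}(z)$ over $j$. Then $\ell_{i,j^*}(z)\le m(z)$, so

$$\langle a_{i,j^*},y-z\rangle\ge\ell_{i,j^*}(y)-m(z). \tag{7}$$

Keep only the term $j^*$ in the expectation over $j$. By (3), (6) and (7), the conditional mean of $V(y^+)/V(y)$ is at least

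$$q_{i,j^*}\exp\Big(\epsilon_J\Big[\ell_{i,j^*}(y)-m(z)-\langle c_i,y-z\rangle-\frac{\eta\rho^2}2\Big]\Big).$$

By the definition of $q_{i,j^*}$, this equals $e^{W_i}$, where

$$W_i=\epsilon_J\Big[S_i(y)-m(z)-\langle c_i,y-z\rangle-\frac{\eta\rho^2}2\Big].$$

Jensen's inequality now yields

$$\frac{\mathbb E\,V(y^+)}{V(y)}\ge\exp\Big(\sum_ip_i\big[(1-\beta)U_i+\beta W_i\big]\Big).$$

Since $(1-\beta)\eta_0/\eta=\beta$, the terms $\langle c_i,y-z\rangle$ cancel. The exponent is

$$\beta\epsilon_J\Big[\sum_ip_iS_i(y)-m(z)-\frac{\eta\rho^2}2-\frac{\eta_0G^2}2\Big],$$

and (4) completes the proof. □

Given an accuracy $\theta>0$, choose

$$K=\frac{\rho^2}{\theta^2},\qquad h=1+K\ln M_J,\qquad T=\Big\lceil\frac{20h^2G^2}{\theta^2}\Big\rceil, \tag{8}$$

$$\epsilon_I=\frac{8h(1+\ln M_I)}{\theta r},\qquad \epsilon_J=\frac{2h}{K\theta r},\qquad \eta=\frac{\theta r}{\rho^2},\qquad \eta_0=\frac{\theta r}{4hG^2}. \tag{9}$$

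**Proposition 2.2** *Start from $y_0=0$ and take $T$ sampled steps with the parameters (8), (9). With probability at least $M_J^{-K}/5$, some iterate $d$ satisfies*

$$m(d)\le\min_Bm+\theta r. \tag{10}$$

*Proof* Let $z$ minimize $m$ over $B$, and let $\nu$ be the first index at which (10) holds. From (9),

$$\kappa\le\theta r\Big(\frac1{8h}+\frac{h-1}{2h}+\frac12+\frac1{8h}\Big)=\theta r\Big(1-\frac1{4h}\Big).$$

Thus $\epsilon_J(\theta r-\kappa)\ge1/(2K)$. Put $\lambda=\beta/(2K)$. By Proposition 2.1, the process

$$V(y_{t\wedge\nu})\,e^{-\lambda(t\wedge\nu)},\qquad t\wedge\nu=\min\{t,\nu\},$$

is a submartingale. We have $V\le1$ and $V(0)\ge e^{-\epsilon_Jr^2/(2\eta)}=e^{-h}$. Taking expectations at $t=T$ gives

$$e^{-h}\le\mathbb P(\nu\le T)+e^{-\lambda T}.$$

Since $\rho\le G$ and $h\ge1$,

$$\frac K\beta=K\Big(1+\frac{\eta}{\eta_0}\Big)=K+\frac{4hG^2}{\theta^2}\le\frac{5hG^2}{\theta^2},$$

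so $\lambda T\ge2h$. Therefore

$$\mathbb P(\nu\le T)\ge e^{-h}(1-e^{-h})\ge e^{-1}(1-e^{-1})M_J^{-K}\ge M_J^{-K}/5.$$

□

The *sampled search* with failure probability $\delta'$ performs $\lceil5M_J^K\ln(1/\delta')\rceil$ independent runs and returns the iterate $d$ with the least value of $m$. It satisfies (10) with probability at least $1-\delta'$.

Randomness can be removed at the price of a larger base for the exponential.

**Proposition 2.3** *Let $\theta=\theta_0+\theta_1$ with $\theta_0,\theta_1>0$, and put $A=G^2/\theta_0^2$ and $K_1=\rho^2/\theta_1^2$. A point $d\in B$ satisfying (10) can be found deterministically by examining at most $(K_1+1)(A+1)^{K_1+1}M_J^{K_1}$ points.*

*Proof* At a point $y$, let $i$ be the first row attaining $m(y)$. Allow the row move with $\eta_0=\theta_0r/G^2$ and the $M_J$ entry moves with $\eta=\theta_1r/\rho^2$. Starting from $0$, examine all sequences with at most $A$ row moves and at most $K_1$ entry moves, and return the best endpoint.

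A sequence with $b$ entry moves is determined by their indices and by the numbers of row moves in the $b+1$ gaps around them. There are at most $(A+1)^{b+1}M_J^b$ such sequences, which gives the count.

Let $z$ minimize $m$ over $B$, and suppose that $y$ violates (10). By (7) and the choice of $i$,

$$\langle a_{i,j^*},y-z\rangle\ge m(y)-m(z)>\theta r.$$

If $\langle c_i,y-z\rangle>\theta_0r$, then by (6) the row move lowers $\|y-z\|^2$ by more than $r^2/A$. Otherwise $\langle a_{i,j^*}-c_i,y-z\rangle>\theta_1r$, and the entry move $j^*$ lowers it by more than $r^2/K_1$. Since $\|0-z\|^2\le r^2$, these moves reach a point satisfying (10) within the allowed numbers. □

## 3 A descent algorithm

We first relate the optimality conditions. Part (a) of the lemma is Ekeland's argument [15].

**Lemma 3.1** *(a) An $(r,\tau)$-minimizer $x$ is at distance less than $r$ from a $\tau$-d-stationary point $y$ with $\Phi(x)-\tau r<\Phi(y)\le\Phi(x)$.*

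*(b) If $y$ is $\tau$-d-stationary, then $\operatorname{dist}(0,\partial\Phi(y))\le\tau$, where $\partial$ is the Clarke subdifferential.*

*(c) Every d-stationary point satisfies (2).*

*Proof* (a) Let $y$ minimize $\Phi+\tau\|\cdot-x\|$ over the ball of radius $r$ about $x$. Boundary points have value greater than $\Phi(x)$, so $y$ is interior and $\Phi(y)\le\Phi(x)$. Minimality gives $\Phi(y+td)-\Phi(y)\ge-\tau t\|d\|$ for small $t>0$. The lower bound on $\Phi(y)$ holds by definition.

(b) The support function of the compact convex set $\partial\Phi(y)$ is at least $\Phi'(y;\cdot)\ge-\tau\|\cdot\|$. The claim follows by separation.

(c) Choose $j(i)$ with $f_{i,j(i)}(x)=\Phi_i(x)$. The function $\max_if_{i,j(i)}$ majorizes $\Phi$ and equals it at $x$, so $x$ is d-stationary for it too. Hence $0$ is a convex combination of its active gradients. □

Fix $\delta\in(0,1)$. The $s$-th search performed, counted over the whole computation, uses the failure probability $\delta/(s(s+1))$. These probabilities sum to $\delta$.

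**Algorithm 1** Sampled Smoothing Descent

1. Input a point $x$, a finite set $\mathcal R$ of radii, and $\theta,\sigma>0$.
2. For each $r\in\mathcal R$, compute $d_r$ by the sampled search at $x$ with radius $r$ and accuracy $\theta$.
3. Set $\mathcal A=\{r\in\mathcal R:\Phi(x+d_r)\le\Phi(x)-\sigma r\}$. If $\mathcal A$ is empty, return $x$.
4. Choose $r\in\mathcal A$ minimizing $\Phi(x+d_r)$, replace $x$ by $x+d_r$, and go to 2.

We count operations on real numbers, including exponentials, logarithms, square roots and random draws. Evaluations of the data $f_{i,j}$, $\nabla f_{i,j}$, $c_i$ are counted separately. With a single radius, each iteration evaluates them at one new point.

**Theorem 3.2** *Suppose that the gradients are $L$-Lipschitz and $\Delta=\Phi(x_0)-\inf\Phi<\infty$. Let $\tau,r>0$ and $\gamma\in(0,1)$ satisfy $3Lr\le\gamma\tau$. Run Algorithm 1 from $x_0$ with $\mathcal R=\{r\}$, $\theta=(1-\gamma)\tau$ and $\sigma=\gamma\tau/3$, and let $K,T$ be given by (8).*

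*(a) The algorithm stops after at most $N=1+3\Delta/(\gamma\tau r)$ iterations and*

$$O\big(NT\ln(2N/\delta)\,nM_IM_J\cdot M_J^{K}\big)$$

*operations. With probability at least $1-\delta$ it returns an $(r,\tau)$-minimizer.*

*(b) If $6Lr(1+\rho^2/\tau^2)\le\tau$, one may take $\gamma=1/(2+2\rho^2/\tau^2)$. The number of operations is then at most*

$$M_J^{\rho^2/\tau^2}\cdot\operatorname{poly}\Big(n,\,M_I,\,M_J,\,\frac G\tau,\,\frac{\Delta}{\tau r},\,\ln\frac1\delta\Big).$$

*(c) If step 2 uses instead Proposition 2.3 with $\theta_0=\gamma\tau/3$ and $\theta_1=(1-\gamma)\tau$, an $(r,\tau)$-minimizer is returned with certainty. The number of operations is $O(N\,nM_IM_J\cdot M_J^K)$, with an implied constant depending only on $G/\tau$ and $\gamma$.*

*Proof* Each move lowers $\Phi$ by at least $\sigma r$, which bounds the number of iterations. A sampled step costs $O(nM_IM_J)$ operations, and each search makes $O(M_J^K\ln(2N/\delta))$ runs of $T$ steps. This gives the count in (a). The count in (c) follows from Proposition 2.3 with $K_1=K$.

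With probability at least $1-\delta$ in (a), and always in (c), every search returns $d$ with

$$m(d)\le\min_Bm+(1-2\gamma/3)\tau r.$$

On $B$ we have $|f_{i,j}(x+y)-\ell_{i,j}(y)|\le Lr^2/2$ for all $i,j$, hence $|\Phi(x+y)-m(y)|\le Lr^2/2$. At the final iteration, therefore,

$$\Phi(x)-\frac{\gamma\tau r}3<\Phi(x+d)\le\min_{y\in B}\Phi(x+y)+\Big(1-\frac{2\gamma}3\Big)\tau r+Lr^2.$$

As $Lr\le\gamma\tau/3$, the point $x$ is an $(r,\tau)$-minimizer.

For (b), put $u=\rho^2/\tau^2$. The hypothesis says exactly that $3Lr\le\gamma\tau$. Moreover,

$$K=\frac u{(1-\gamma)^2}\le\frac u{1-2\gamma}=u+1.$$

Since $\rho\le G$, both $N$ and $T$ are polynomial in the listed quantities. □

The parameter $\gamma$ trades evaluations against operations. If $L>0$, the choice $\gamma=1/2$, $r=\tau/(6L)$ gives at most $1+36L\Delta/\tau^2$ iterations, with $K=4\rho^2/\tau^2$.

To obtain exact stationarity in the limit, we tighten the tolerances in stages. No Lipschitz constant is required.

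**Algorithm 2** Staged Descent

1. Choose $x_0$ and set $l=0$.
2. Run Algorithm 1 from the current point with $\mathcal R=\{1,2^{-1},\dots,2^{-l}\}$ and $\theta=\sigma=2^{-l}$.
3. Increase $l$ by one and go to 2.

Let $x_0,x_1,\dots$ be the points at which step 2 of Algorithm 1 is executed.

**Theorem 3.3** *Almost surely, if the sequence $\{x_k\}$ generated by Algorithm 2 is bounded, then the following hold.*

*(a) Every limit point of $\{x_k\}$ is d-stationary.*

*(b) Suppose also that the gradients are locally Lipschitz and that the restrictions of the $f_{i,j}$ to closed balls are definable in one o-minimal structure, as is the case for real analytic data. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges to a d-stationary point.*

*With the search of Proposition 2.3, taking $\theta_0=\theta_1=\theta/2$, both statements hold with certainty.*

*Proof* By the Borel–Cantelli lemma, almost surely only finitely many searches fail. Fix such an outcome with $\{x_k\}$ bounded. The values $\Phi(x_k)$ decrease to a finite limit $\Phi^*$. A move in stage $l$ lowers $\Phi$ by at least $4^{-l}$, so every stage ends and $l\to\infty$ with $k$.

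Let $X$ be a closed ball containing all points within distance $1$ of the iterates. Let $\omega$ be a common nondecreasing modulus of continuity of the gradients on $X$. Then $|\Phi(x_k+y)-m(y)|\le\omega(r)r$ for $\|y\|\le r\le1$. For all large $k$ and all $r\in\mathcal R$, (10) gives

$$\Phi(x_k+d_r)\le\min_{\|y\|\le r}\Phi(x_k+y)+\big(2^{-l}+2\omega(r)\big)r. \tag{11}$$

(a) Let $\hat x$ be a limit point, so that $\Phi(\hat x)=\Phi^*$. Suppose that $\Phi'(\hat x;d)=-c<0$ for a unit vector $d$. Fix $r\in\{1,2^{-1},\dots\}$ so small that

$$\Phi(\hat x+rd)\le\Phi^*-\frac{3cr}4,\qquad 2\omega(r)\le\frac c4.$$

For large $k$ along a subsequence converging to $\hat x$, we have $r\in\mathcal R$ and, by (11),

$$\Phi(x_k+d_r)\le\Phi^*-\frac{cr}4\le\Phi(x_k)-2^{-l}r.$$

Hence $r\in\mathcal A$ and $\Phi(x_{k+1})\le\Phi^*-cr/4$, which is impossible.

(b) We use the nonsmooth Kurdyka–Łojasiewicz inequality [16, Theorem 14], applied to $\Phi-\Phi^*$ on a ball larger than $X$. It provides $u_0>0$ and a continuous increasing function $\varphi$ on $[0,u_0]$, of class $C^1$ on $(0,u_0)$ and with $\varphi(0)=0$, such that

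$$\varphi'(\Phi(y)-\Phi^*)\operatorname{dist}(0,\partial\Phi(y))\ge1\quad\text{if }y\in X,\ 0<\Phi(y)-\Phi^*<u_0. \tag{12}$$

The derivative $\varphi'$ is definable, hence monotone near $0$. If it is nondecreasing there, $\varphi$ can be replaced by a linear function. After reducing $u_0$, we may thus assume that $\varphi'$ is nonincreasing.

Take $\omega(r)=Lr$, where $L$ is a Lipschitz constant for the gradients on $X$, and put $C=2+2L$. Let $z_l$ be the point returned by stage $l$. For large $l$, the stopping test and (11) show that $z_l$ is a $(2^{-l},C2^{-l})$-minimizer. Lemma 3.1 gives $y_l\in X$ with

$$\operatorname{dist}(0,\partial\Phi(y_l))\le C2^{-l},\qquad \Phi(z_l)-C4^{-l}<\Phi(y_l)\le\Phi(z_l).$$

Set $u_l^+=\max\{\Phi(y_l)-\Phi^*,0\}$, which tends to $0$. Discard finitely many stages, so that the preceding statements hold and $u_l^+<u_0$. If $0<u\le u_l^+$, then (12) gives $2^l\le C\varphi'(u_l^+)\le C\varphi'(u)$. Summing a geometric series, we obtain

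$$\sum_l2^lu_l^+=\int_0^{u_0}\sum_{l:\,u_l^+\ge u}2^l\,du\le\int_0^{u_0}2C\varphi'(u)\,du=2C\varphi(u_0).$$

In stage $l+1$, the length of a move is at most $2^{l+1}$ times the decrease it produces. The length of that stage is therefore at most

$$2^{l+1}\big(\Phi(z_l)-\Phi^*\big)\le2^{l+1}\big(u_l^++C4^{-l}\big),$$

and these bounds are summable. □

## 4 Lower bounds

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. The strong hypothesis (SETH) states that for each $c<1$ there is a clause width for which satisfiability cannot be decided in time $O(2^{cn})$ [17]. We use the following consequence of a theorem of Karthik, Laekhanukit and Manurangsi [18, Theorem 1.5].

**Theorem 4.1** *Assume SETH and fix integers $k'\ge k\ge2$. No algorithm running in time $O(n^{k-1})$ finds a dominating set of size at most $k'$ in every $n$-vertex graph that has one of size $k$.*

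The next result shows that, under SETH, the exponent in Theorem 3.2(b) is exact, within the range of parameters required there.

**Theorem 4.2** *Assume SETH. For every $c\in(0,1)$ and $C>0$ there is $\tau>0$ for which no algorithm finds a $(1,\tau)$-minimizer in time*

$$O\big(M_J^{\,c\rho^2/\tau^2}(nM_IM_J)^C\big)$$

*on all explicitly given instances with $G=\rho=1$, $\Phi(0)-\inf\Phi\le\tau^{-4}$ and $6L(1+\tau^{-2})\le\tau$.*

*Proof* Let $w\ge10$ be an integer, and set

$$k=w^2,\qquad R=k^2,\qquad \tau=\frac{w-5}k,\qquad \zeta=\frac{w-4}k.$$

Given a graph on $\{1,\dots,n\}$ with closed neighbourhoods $N[u]$, define

$$\psi(x)=\max_u\min_{v\in N[u]}(-|x_v|),\qquad f_0(x)=\sqrt{R^2+\|x\|^2}-2R,\qquad \Phi=\max\{\psi,f_0\}.$$

Row $u$ consists of the functions $\pm x_v$ with $v\in N[u]$, and one further row consists of $f_0$. Repeating entries, we get $M_I=n+1$ and $M_J=2n$. We may take $c_i=0$, $G=\rho=1$ and $L=1/R$. Also $\Phi(0)=0$ and $\Phi\ge-R\ge-\tau^{-4}$. Since $L=w^{-4}$ and $w\tau\to1$, the condition on $L$ holds for large $w$.

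Suppose that the graph has a dominating set $D$ of size $k$. We claim that for every $x$ there is $y$ with

$$\|y-x\|\le1,\qquad \Phi(y)\le\max\{-\zeta,\ \Phi(x)-\tau\}. \tag{13}$$

Put $x'=x$ if $\|x\|\le R$, and $x'=(1-4/(w\|x\|))x$ otherwise. Form $y$ from $x'$ by moving each coordinate $v\in D$ with $|x'_v|<\zeta$ to the nearer of $\pm\zeta$. Then

$$\|y-x\|\le\frac4w+w\zeta=1,\qquad \|y\|^2\le\|x'\|^2+1,\qquad \psi(y)\le-\zeta.$$

The middle inequality gives $f_0(y)\le f_0(x')+1/(2R)$. If $\|x\|\le R$, then

$$f_0(y)\le(\sqrt2-2)R+\frac1{2R}\le-\zeta.$$

If $\|x\|>R$, then $\|x'\|=\|x\|-4/w\ge R/2$. The derivative of $t\mapsto\sqrt{R^2+t^2}$ is at least $1/\sqrt5$ for $t\ge R/2$, so

$$f_0(y)\le f_0(x)-\frac4{\sqrt5\,w}+\frac1{2R}\le\Phi(x)-\frac1w\le\Phi(x)-\tau.$$

This proves (13).

Now let $x$ be a $(1,\tau)$-minimizer. Then $\Phi(y)>\Phi(x)-\tau$, so (13) forces $\Phi(x)<\tau-\zeta=-1/k$. From $\psi(x)<-1/k$, the set $\{v:|x_v|>1/k\}$ is dominating. From $f_0(x)<0$ we get $\|x\|^2<3R^2$, so this set has at most $3k^6$ elements.

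An algorithm as in the statement would therefore find such a set in time $O(n^{c/\tau^2+3C}+n^3)$. Since $1/\tau^2=k/(1-5/w)^2$ and $c<1$, this is $O(n^{k-1})$ for large $w$. That contradicts Theorem 4.1. □

Exponential growth in $\rho^2/\tau^2$ remains necessary, under ETH, for short rows and for the weaker goal of approaching a $\tau$-d-stationary point. For this goal we obtain the order of the exponent only. The encoding of clauses below is standard; compare the hardness of testing in [8]. Homogeneity is used to pass from testing to finding, as in [19].

**Proposition 4.3** *Assume ETH. No algorithm finds a point within distance $1/2$ of a $\tau$-d-stationary point in time $2^{o(\rho^2/\tau^2)}\operatorname{poly}(n,M_I,1/\tau)$. This holds even for affine data with $M_J=3$, $\rho=1$, $G=3/2$ and $\Phi(0)-\inf\Phi\le1$.*

*Proof* Given a 3-CNF formula, represent the positive literal of variable $v$ by $-x_v$ and the negative literal by $x_v$. Let $\psi(x)$ be the maximum over clauses of the minimum of their three forms. If $\psi(x)<0$, the signs of $x$ give a satisfying assignment. Put

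$$\Phi(x)=\max\Big\{\psi(x)+\tfrac12\|x\|_\infty,\ -1\Big\}.$$

There is one constant row, and one row for each pair of a clause and a term $\pm x_v/2$. In the latter rows take $c_i$ to be the gradient of that term, and in the constant row take $c_i=0$. The stated bounds then hold.

Suppose that the formula is satisfiable and $\Phi(y)>-1$. Near $y$, the function $\Phi$ equals the positively homogeneous function $\psi+\frac12\|\cdot\|_\infty$. There are three cases.

- If $y=0$, a satisfying assignment $d\in\{\pm1\}^n$ gives $\Phi'(y;d)=-1/2$.
- If $y\ne0$ and $\psi(y)\ge0$, then $\Phi'(y;-y)=-\Phi(y)\le-\|y\|/(2\sqrt n)$.
- If $\psi(y)<0$, take $d=\operatorname{sign}(y)$. The least form in each clause is negative and decreases at unit rate along $d$, so $\Phi'(y;d)\le-1/2$.

In each case some unit direction has derivative at most $-1/(2\sqrt n)$. For $\tau=1/(3\lceil\sqrt n\rceil)$, every $\tau$-d-stationary point $y$ therefore has $\psi(y)\le-1$. Since $\psi$ is 1-Lipschitz, any point within distance $1/2$ of $y$ yields a satisfying assignment. As $\rho^2/\tau^2=O(n)$, the supposed algorithm would decide 3-SAT in time $2^{o(n)}$. □

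Both lower bounds come from reductions from satisfiability. They therefore apply to randomized algorithms under the randomized forms of the hypotheses. They refer to ordinary running time, whereas Theorem 3.2 counts real operations; we do not carry out a rounding analysis.

## 5 An example

The following instance shows that the conclusion of Theorem 3.3 fails for the algorithm of [1], whatever rule is used for its smoothing parameter.

*Example 1* Let $n=1$ and

$$f_{1,1}=f_{1,2}=3x,\qquad f_{2,1}=x,\quad f_{2,2}=-7x,\qquad f_{3,1}=f_{3,2}=-1.$$

Then $\Phi(x)=\max\{3x,x,-1\}$ is convex, and its minimizers form the interval $(-\infty,-1]$. The origin satisfies (2), although $\partial\Phi(0)=[1,3]$.

With $u=\epsilon x$, the function minimized in [1] is

$$\Phi_\epsilon(x)=\frac1\epsilon\ln\Big(e^{3u}+\frac{e^{-3u}}{\cosh4u}+e^{-\epsilon}\Big)=\frac1\epsilon\ln\big(2+e^{-\epsilon}+u^2+O(u^3)\big).$$

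The origin is a strict local minimizer of $\Phi_\epsilon$ for every $\epsilon>0$, and steepest descent started there never moves. The four active slopes $3,3,1,-7$ receive equal weights, and their average is zero.

With $c_i=0$ and $\rho=G=7$, the sampled step at the origin also gives these four slopes equal weights, but three of the four entry moves lower $\Phi$. The iterates of Algorithm 2 started at $0$ stay in $[-2,0]$, because moves have length at most $1$ and strictly lower $\Phi$. By Theorem 3.3 they converge almost surely to a d-stationary point, which is here a global minimizer.
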